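# A single detector for high-dimensional rank one tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krieg and Rudolf determined the tractability of the uniform recovery of rank one tensors whose factors have $r$th derivative bounded by $M$. Their upper bounds come from three constructions, one for each range of $M$, and from two outside theorems on dispersion. We give a short, self-contained proof in which one lemma on the Halton sequence serves all three ranges. For $M\le r!$ it also gives the smaller cost $O(d^{1+1/r}\varepsilon^{-1/r})$, which is sharp for small $\varepsilon$.

**Keywords:** Rank one tensors, uniform approximation, tractability, Halton sequence.

## 1 Introduction

How expensive is it to reconstruct a function of $d$ variables from its values if it splits into smooth univariate factors? Bachmayr, Dahmen, DeVore and Grasedyck [2] raised this question for the class
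$$
F_{r,M}^d=\Big\{\bigotimes_{i=1}^d f_i \ \Big|\ f_i\in W^r_\infty([0,1]),\ \|f_i\|_\infty\le 1,\ \|f_i^{(r)}\|_\infty\le M\Big\},
$$
where $r\in\mathbb N$ and $M>0$. Novak and Rudolf [6] found the curse of dimensionality for $M\ge 2^r r!$ and avoided it by randomization for smaller $M$. Krieg and Rudolf [5] then settled the deterministic case. Our aim is a simpler proof of their result.

For an algorithm $A$, let $\mathrm e(A)$ be the supremum of $\|f-A(f)\|_\infty$ over $F_{r,M}^d$, and let $\operatorname{cost}(A)$ be the largest number of function values that $A$ requests on this class. We work with the two-phase method of [2].

**Algorithm 1.** Let $P\subset[0,1]^d$ be finite and $m=dr\ell$ with $\ell\in\mathbb N$. Split $[0,1]$ into $\ell$ equal intervals. Let $S$ be the operator which, on each of them, interpolates at $r$ fixed distinct nodes by a polynomial of degree less than $r$. Compute $A_{P,m}(f)$ in two steps.

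1. Evaluate $f$ on $P$. If all values vanish, return the zero function.
2. Otherwise pick $z\in P$ with $f(z)\neq0$ and return
$$
f(z)^{1-d}\bigotimes_{i=1}^d S\big[f(z_1,\dots,z_{i-1},\,\cdot\,,z_{i+1},\dots,z_d)\big].
$$

The difficulty lies in the choice of $P$. Following [5], we call $P$ an *$\varepsilon$-detector* if no $f\in F_{r,M}^d$ with $\|f\|_\infty>\varepsilon$ vanishes on all of $P$. Small detectors give the following bounds.

**Theorem 1.** *Let $r\in\mathbb N$ and $M>0$. There are $c_1,\dots,c_4>0$ such that for all $d\in\mathbb N$ and $\varepsilon\in(0,1)$ one can choose $P$ and $m$ with $\mathrm e(A_{P,m})\le\varepsilon$ and*
$$
\operatorname{cost}(A_{P,m})\le
\begin{cases}
c_1^d\,\varepsilon^{-1/r} & \text{for every } M,\\
c_2\exp\big(c_3(1+\ln\varepsilon^{-1})(1+\ln d)\big) & \text{if } M<2^r r!,\\
c_4\,d^{1+1/r}\varepsilon^{-1/r} & \text{if } M\le r!.
\end{cases}
$$

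This is [5, Theorem 1] with a better third line. The bound printed there is $c_4d^2\varepsilon^{-1/r}\ln(\varepsilon^{-1/r})$, where the logarithm has to be read as $1+\ln(\varepsilon^{-1/r})$ when $\varepsilon$ is close to $1$. With the lower bounds of Section 3, which also contains the definitions, we recover [5, Theorem 2].

**Theorem 2.** *Deterministic uniform recovery on $F_{r,M}^d$ has the curse of dimensionality exactly when $M\ge2^r r!$. For $r!<M<2^r r!$, quasi-polynomial tractability holds and polynomial tractability fails. For $M\le r!$, polynomial tractability holds and strong polynomial tractability fails.*

The three detectors of [5] are assembled from sets of small dispersion, that is, sets which meet every box of a given volume $v$. Two bounds for such sets are imported. One is due to Larcher (see [1]) and rests on the nets of Niederreiter and Xing. The other is due to Rudolf [7]. These sets are then combined with points on diagonals and with a search through subsets of the coordinates.

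We use none of these ingredients. Instead we keep a few residue classes of indices in the Halton sequence. The resulting set gives the first and third bounds at once, and its image under a change of variables gives the second. From number theory we need only the Chinese remainder theorem and the fact that the $j$th prime is $O(j^2)$, which follows from Chebyshev's estimate.

The closest earlier argument is that of Bukh and Chao [3], who meet all boxes of volume $v$ with $O(d^2\ln(2d)/v)$ points. We owe to them the idea of taking a random part of a Halton set with large bases, together with a union bound over a number of events that does not depend on $v$. Wengiel [8] recently reached $O(d\ln(2d)/v)$ by using random cosets of lattices from number fields. Inserting either result into [5] would still leave its three constructions in place. We apply the idea directly to the zeros of $f$, where it takes a simple form. The relevant intervals are centred at the maxima of the $|f_i|$, which makes the $d+1$ translates of [3] unnecessary, and the few zeros inside them are absorbed in a rounding error.

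Throughout, we write
$$
a=\min\{1,(r!/M)^{1/r}\}\qquad\text{and}\qquad B(x,t)=\{y\in[0,1] : |y-x|<t\}.
$$
Thus $M\le r!$ means $a=1$, and $M<2^r r!$ means $a>1/2$. A number $t\in(0,1]$ is called a *radius* of a function $g:[0,1]\to\mathbb R$ if, for some $x\in[0,1]$, the function $g$ has fewer than $r$ zeros in $B(x,t)$. Every smaller positive number is then a radius too.

## 2 Algorithms

We begin with two known facts and include their short proofs. The first is the classical remainder estimate for interpolation, compare [5, Lemma 2].

**Lemma 1.** *Let $g\in W_\infty^r([0,1])$ with $\|g^{(r)}\|_\infty\le M$ vanish at distinct points $y_1,\dots,y_r$. Then $|g(x)|\le a^{-r}\prod_{j=1}^r|x-y_j|$ for all $x\in[0,1]$.*

*Proof.* Let $w(y)=\prod_j(y-y_j)$. We may assume $w(x)\ne0$ and put $\lambda=g(x)/w(x)$. Then $g-\lambda w$ has $r+1$ zeros, so by Rolle's theorem $g^{(r-1)}$ and $\lambda w^{(r-1)}$ agree at two points. The first function is $M$-Lipschitz and the second is affine with slope $\lambda r!$. Hence $|\lambda|\le M/r!\le a^{-r}$. ∎

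The second fact, from [2], reduces Theorem 1 to finding detectors. From now on,
$$
\ell=\big\lceil a^{-1}(2d/\varepsilon)^{1/r}\big\rceil,\qquad\text{so that}\qquad m=dr\ell=O_{r,M}\big(d^{1+1/r}\varepsilon^{-1/r}\big). \tag{1}
$$

**Lemma 2.** *If $P$ is an $\varepsilon$-detector, then $\mathrm e(A_{P,m})\le\varepsilon$ and $\operatorname{cost}(A_{P,m})\le|P|+m$.*

*Proof.* The cost bound is clear, and so is the error bound when $f$ vanishes on $P$. In the second step, $S$ is applied to $f_i\cdot f(z)/f_i(z_i)$, so by linearity the output is $\bigotimes_i Sf_i$. Lemma 1, applied to $f_i$ minus each interpolating polynomial, gives $\|f_i-Sf_i\|_\infty\le(a\ell)^{-r}\le\varepsilon/(2d)$. Expanding the product bounds the error by $(1+\frac{\varepsilon}{2d})^d-1\le\varepsilon$. ∎

Now let $f=\bigotimes_i f_i\in F_{r,M}^d$ with $\|f\|_\infty>\varepsilon$. Let $x_i$ be a maximum point of $|f_i|$ and $s_i=\|f_i\|_\infty^{1/r}\in(0,1]$. Then
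$$
\prod_{i=1}^d s_i>\varepsilon^{1/r}\qquad\text{and}\qquad f_i\text{ has fewer than }r\text{ zeros in }B(x_i,as_i). \tag{2}
$$
Indeed, $r$ such zeros would give $|f_i(x_i)|<s_i^r$ by Lemma 1, as in [5, Lemma 7]. Our detectors use nothing about $f$ beyond (2).

### 2.1 Thinning the Halton sequence

**Lemma 3.** *For each $r$ there is a constant $C_r$ with the following property. For all $d\in\mathbb N$ and $v\in(0,1]$ there is a set $P_v\subset[0,1]^d$ with*
$$
|P_v|\le C_r\,d\ln(2d)/v
$$
*which contains a non-zero of $g_1\otimes\dots\otimes g_d$ whenever the functions $g_i:[0,1]\to\mathbb R$ have radii $t_i$ with $\prod_i t_i\ge v$.*

*Proof.* Let $b_1,\dots,b_d$ be the first $d$ primes greater than $2(r+1)d$, and put
$$
Q=b_1\cdots b_d,\qquad W=2Q^3+1,\qquad N=\lfloor 3Q^2/v\rfloor .
$$
Since the $j$th prime is $O(j^2)$, we have $\ln Q=O_r(d\ln(2d))$.

For $n\in\mathbb N_0$, the Halton point $h(n)$ has $i$th coordinate $h_i(n)=\sum_{j\ge0}\nu_jb_i^{-j-1}$, where $n=\sum_{j\ge 0}\nu_jb_i^j$ in base $b_i$. A *cell* in coordinate $i$ is an interval $[jb_i^{-k},(j+1)b_i^{-k})\subset[0,1)$ with $j,k\in\mathbb N_0$. The indices $n$ for which $h_i(n)$ lies in this cell form one residue class modulo $b_i^k$.

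*Step 1: There are $Q^2$ non-zeros $h(n)$ with $n<N$ whose indices are distinct modulo $W$.*

Let $g_i$ have fewer than $r$ zeros in $B(x_i,t_i)$. After decreasing $t_1$, we may assume $\prod_i t_i=v$. Let $D_i$ be the power of $b_i$ with $1/b_i<D_it_i\le1$. Then $D=\prod_i D_i$ satisfies $1/Q<Dv\le1$.

Choose a cell $I_i$ of length $1/D_i$ whose closure contains $x_i$. Since $t_i\le 1/D_i$, the interval $I_i\cap B(x_i,t_i)$ has length at least $t_i$. Cut $I_i$ into $b_i^2$ equal subcells. Call a subcell *good* if it lies in this interval and contains no zero of $g_i$. At least $D_it_ib_i^2$ subcells meet the interval. Of these we lose at most two at its ends and at most $r-1$ to zeros. Since $D_it_ib_i^2>b_i>2(r+1)d$, the number of good subcells is at least
$$
D_it_ib_i^2-(r+1)\ \ge\ \Big(1-\frac1{2d}\Big)D_it_ib_i^2 . \tag{3}
$$

By the Chinese remainder theorem, the indices with $h(n)\in\prod_i I_i$ are $n=n_0+Du$, $u\in\mathbb N_0$, for some $0\le n_0<D$. Within $I_i$, the position of the subcell containing $h_i(n)$ is obtained by swapping the two base-$b_i$ digits of
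$$
\lfloor n/D_i\rfloor \bmod b_i^2\ =\ \big(\lfloor n_0/D_i\rfloor+(D/D_i)\,u\big)\bmod b_i^2 . \tag{4}
$$
As $D/D_i$ is coprime to $b_i$, the positions correspond bijectively to the residues of $u$ modulo $b_i^2$. Let $U$ be the set of all $u$ for which all $d$ subcells are good. By (3) and the Chinese remainder theorem, $U$ has period $Q^2$, and each period contains at least
$$
\Big(1-\frac1{2d}\Big)^dDvQ^2\ \ge\ DvQ^2/2
$$
elements of $U$.

The first $Q^2$ elements of $U$ therefore satisfy $u<LQ^2$, where
$$
L=\lceil 2/(Dv)\rceil\le\min\{2Q,\ 3/(Dv)\}.
$$
For these $u$, the points $h(n_0+Du)$ are non-zeros of $\bigotimes_i g_i$, and $n_0+Du<DLQ^2\le N$. The indices are distinct modulo $W$, because $u<W$ and $D$ is coprime to $W$. We call the set of their $Q^2$ residues modulo $W$ a *pattern*.

*Step 2: As the $g_i$ vary, at most $T=W^2Q^{2r+6}$ patterns occur.*

A pattern is determined by $n_0\bmod W$, by $D\bmod W$ and by $U$. In turn, $U$ is determined by the following data for each $i$.

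- The two coefficients in (4), taken modulo $b_i^2$. There are at most $b_i^4$ choices.
- The positions of the good subcells within $I_i$. They are given by the first one, the last one, and at most $r-1$ exceptions in between. Padding the list of exceptions with the first position shows that there are at most $b_i^{2(r+1)}$ choices.

The product of all these counts is $T$, which does not depend on $v$.

*Step 3: A few residue classes meet all patterns.*

Keep each residue class modulo $W$ independently with probability
$$
p=1-(3T)^{-1/Q^2}\le \ln(3T)/Q^2 .
$$
Let $P_v$ consist of the points $h(n)$ with $0\le n<N$ and $n$ in a kept class. A given pattern is discarded entirely with probability $(1-p)^{Q^2}=1/(3T)$, so with probability at least $2/3$ every pattern contains a kept class. By Markov's inequality, $|P_v|\le 2pN$ with probability at least $1/2$. Fix an outcome for which both events occur. By Step 1, $P_v$ contains the required non-zeros, and
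$$
|P_v|\le 6\ln(3T)/v=O_r\big(d\ln(2d)/v\big). \qquad ∎
$$

### 2.2 Detectors for small and for large derivatives

By (2), each $f_i$ has the radius $as_i$. Hence $P_v$ with $v=a^d\varepsilon^{1/r}$ is an $\varepsilon$-detector, and
$$
|P_v|\le C_r\,d\ln(2d)\,a^{-d}\varepsilon^{-1/r}.
$$
With Lemma 2 and (1), this is the first bound of Theorem 1. If $M\le r!$, then $a=1$ and the same estimate gives the third bound.

### 2.3 Detectors for derivatives of intermediate size

Let $M<2^r r!$, that is, $a>1/2$. Novak and Rudolf [6] observed that factors of norm close to $1$ then have few zeros near $1/2$. We therefore map most of the unit interval there. (A related deformation of the cube is used for dispersion by Litvak [4].)

Fix $\eta>0$, depending only on $a$, such that $\theta=(1/2+\eta)/a<1$. Define $\psi:[0,1]\to[0,1]$ and $\beta>0$ by
$$
\psi(y)=\begin{cases}2dy & \text{if } y\le \frac1{2d},\\[2pt] \frac12+\eta(1-y) & \text{if } y>\frac1{2d},\end{cases}
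\qquad\qquad \beta=\frac{\ln(8d)}{\ln(1/\theta)} .
$$
Both branches of $\psi$ are injective. For $f$ as in (2), we find a radius $t_i$ of $f_i\circ\psi$.

- If $s_i\ge\theta$, then $B(x_i,as_i)$ contains $[\frac12,\frac12+\eta)$ and hence the range of the second branch. The domain of this branch is $B(1,1-\frac1{2d})$, so we may take $t_i=1-\frac1{2d}$.
- If $s_i<\theta$, we use that $B(x_i,as_i)$ has length at least $as_i>s_i/2$. Its preimage under the first branch is an interval of length greater than $s_i/(4d)$. So we may take $t_i=s_i/(8d)=s_i\theta^\beta\ge s_i^{1+\beta}$.

In both cases $t_i\ge(1-\frac1{2d})s_i^{1+\beta}$, and therefore
$$
\prod_{i=1}^d t_i\ \ge\ v:=\tfrac12\,\varepsilon^{(1+\beta)/r}.
$$
By Lemma 3, $P_v$ contains a non-zero of $\bigotimes_i(f_i\circ\psi)$. Applying $\psi$ to every coordinate thus turns $P_v$ into an $\varepsilon$-detector with at most
$$
2C_r\,d\ln(2d)\,\varepsilon^{-(1+\beta)/r}
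$$
points. Since $\beta=O_{r,M}(1+\ln d)$, Lemma 2 and (1) give the second bound. This completes the proof of Theorem 1.

**Remark 1.** The set $P_v$ is fixed before $f$ is seen, so the algorithms are deterministic. We prove only that $P_v$ exists, which is all that Theorem 1 asserts. In [5] the same is true of the detector for $M\le r!$, while the other two detectors there are explicit.

## 3 Lower bounds

Let $e(n,d)$ be the infimum of $\mathrm e(A)$ over all deterministic, possibly adaptive, algorithms of cost at most $n$. Let $n(\varepsilon,d)$ be the least $n$ with $e(n,d)\le\varepsilon$. The problem is *strongly polynomially*, *polynomially* or *quasi-polynomially tractable* if, for some $c,q>0$ and all $\varepsilon\in(0,1)$ and $d\in\mathbb N$, the number $n(\varepsilon,d)$ is at most
$$
c\,\varepsilon^{-q},\qquad c\,(d/\varepsilon)^q\qquad\text{or}\qquad c\exp\big(q(1+\ln\varepsilon^{-1})(1+\ln d)\big),
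$$
respectively. It has the *curse of dimensionality* if $n(\varepsilon,d)$ grows at least exponentially in $d$ for some $\varepsilon>0$.

Theorem 1 gives the positive statements of Theorem 2 and excludes the curse for $M<2^r r!$. For the negative statements, note that $A(f)=A(f_0)$ whenever $f$ agrees with $f_0$ at the points that $A$ samples on input $f_0$. The first argument below merges those of [6] and [5].

*The case $M>r!$.* Let $\tau=\max\{a,1/2\}<1$. The functions $\big((\tau-y)_+/\tau\big)^r$ and $\big((y-\tau)_+/\tau\big)^r$ have $r$th derivatives bounded by $r!/\tau^r\le M$. Their norms on $[0,1]$ are $1$ and $\lambda=((1-\tau)/\tau)^r\in(0,1]$.

For $J\subset\{1,\dots,d\}$, let $f^J\in F_{r,M}^d$ have the second function as its factor in the coordinates from $J$, and the first one elsewhere. Then $\|f^J\|_\infty=\lambda^{|J|}$, and each point of the cube is a non-zero of at most one $f^J$. If $A$ samples no non-zero of $f^J$ on input $0$, then $A(f^J)=A(-f^J)$ and so $\mathrm e(A)\ge\lambda^{|J|}$. It follows that
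$$
n(\varepsilon,d)\ \ge\ \#\{J : \lambda^{|J|}>\varepsilon\}.
$$
For $M\ge2^r r!$ we have $\lambda=1$, so $n(\varepsilon,d)\ge2^d$. For every $M>r!$ and $k\in\mathbb N$ we get $n(\lambda^k/2,d)\ge\binom dk$. As $k$ is arbitrary, polynomial tractability fails. ∎

*The case $M\le r!$.* Fix $n$. Choose a smooth $\varphi:\mathbb R\to[0,1]$ which vanishes outside $(0,\frac1{n+1})$, satisfies $\|\varphi^{(r)}\|_\infty\le M$ and has maximum $\gamma>0$.

Let $A$ have cost at most $n$, and consider its sample points on input $f_0=1$. Their $i$th coordinates miss some interval $(\alpha_i,\alpha_i+\frac1{n+1})\subset[0,1]$. The tensor with factors $1-\varphi(\cdot-\alpha_i)$ lies in $F_{r,M}^d$, equals $1$ at all sample points and has minimum $(1-\gamma)^d$. Hence $e(n,d)\ge\frac12\big(1-(1-\gamma)^d\big)$, which exceeds $1/4$ for large $d$. Thus $n(1/4,d)\to\infty$ as $d\to\infty$, and strong polynomial tractability fails. ∎

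This proves Theorem 2. The following remark is not needed for either theorem.

**Remark 2.** The third bound of Theorem 1 is sharp for all $d$ and all $\varepsilon\le\varepsilon_0(r,M)$, by a vertex argument familiar from the theory of widths. Fix a smooth $\varphi:\mathbb R\to[0,1]$ with support in $(0,1)$ and maximum $1$. Let $\varepsilon\le1/24$ and $\gamma=24\varepsilon/d$. For $w\in[-1,1]^{d\times K}$ put
$$
f_w(x)=\prod_{i=1}^d\exp\Big(-\gamma+\gamma\sum_{j=1}^K w_{ij}\,\varphi(Kx_i-j+1)\Big).
$$
The factors take values in $(0,1]$, and their $r$th derivatives are bounded by $c\gamma K^r$ with $c=c(r)$. So $f_w\in F^d_{r,M}$ for $K=\lfloor(M/(c\gamma))^{1/r}\rfloor$, and $K\ge1$ if $\varepsilon\le M/(24c)$.

Let $A$ have cost at most $dK/2$. Agreement of $f_w$ with $f_0$ at the sample points for $f_0$ amounts to at most $dK/2$ homogeneous linear equations in $w$. A vertex $w$ of the resulting section of the cube has at least $dK/2$ entries $\pm1$. After replacing $w$ by $-w$ if necessary, at least $d/4$ rows contain an entry $1$. Place $x_i$ at the corresponding peak for these rows, and at $0$ for the others. Then
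$$
f_w(x)-f_0(x)\ge e^{-24\varepsilon}(e^{6\varepsilon}-1)\ge 6\varepsilon/e>2\varepsilon .
$$
Hence $n(\varepsilon,d)>dK/2$, which is of order $d^{1+1/r}\varepsilon^{-1/r}$.
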